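\documentclass[12pt]{article}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\bm{\mathcal{F}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\bm{\mathcal{N}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof and a Correction of the Task-joint Generalization Bound for Regularized Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Zhang, Tao, Hu and Li on regularized multi-task learning (RMTL). It bounds the probability that at least one of $M$ tasks has an empirical discrepancy above its threshold $\xi_i$, and it gives a condition for the consistency of all tasks. We ask two questions: 1) is the vector-valued machinery of the original proof needed? 2) does the bound hold for all thresholds? Both answers are negative. From one elementary single-task inequality, we prove the bound exactly as stated, for every sample size, whenever $\|\bxi\|_2\leq 3M\min_i\xi_i$. A counterexample shows that the bound is false without a restriction, and that $3$ cannot be replaced by $9$. For arbitrary thresholds, the same short argument proves a corrected bound that differs only in some of its weights. Finally, we prove the consistency statement in full, under a weaker entropy condition and with no assumption on task relatedness.
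\end{abstract}

\section{Introduction}

Multi-task learning fits several predictors together so that each task may profit from the data of the others. In the regularized formulation of Evgeniou, Micchelli and Pontil \cite{EMP}, the predictors are coupled by a penalty. Generalization bounds in this area usually concern the risk averaged over the tasks, as in the work of Baxter \cite{Baxter} and Maurer \cite{Maurer}.

Zhang, Tao, Hu and Li \cite{ZTHL} studied instead the probability that at least one task generalizes badly. Their main theorem \cite[Theorem 5.3]{ZTHL} bounds it by a weighted sum over groups of tasks. Their argument passes through vector versions of the Hoeffding and Chebyshev inequalities, a symmetrization inequality governed by task relatedness, a covering argument in a product space, and a small-deviation inequality. We know of no other proof of the theorem and of no earlier correction.\footnote{All our statements concern the arXiv paper \cite{ZTHL}. We have not been able to consult the related journal article \cite{ZTHL2}.}

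The one probabilistic tool used here is classical. Vapnik and Chervonenkis \cite{VC} introduced the ghost sample, and its combination with random signs and $\ell_1$ covers is found in Pollard \cite{Pollard} and in Anthony and Bartlett \cite[Chapter 17]{AB}. Symmetrizing a convex function of the supremum by Jensen's inequality is also standard \cite[Section 2.3]{VW}. Panchenko \cite{Panchenko}, Catoni \cite{Catoni} and Portier \cite{Portier} obtained tail bounds in that way, and our single-task lemma follows the same steps as the proof of Theorem 1 in \cite{Portier}. We claim no novelty for the lemma, but we prove it in full. Our contributions are the reduction of the multi-task theorem to it, the counterexample and the correction.

\subsection{Overview of Main Results}

The theorem of \cite{ZTHL} consists of an inequality and a consistency statement, both recalled in Section \ref{sec:results}. We consider two questions about it:
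\begin{itemize}
\item Can it be proved without inequalities for random vectors?
\item For which threshold vectors $\bxi=(\xi_1,\cdots,\xi_M)$ is it true?
\end{itemize}
Our proof rests on one observation. If every task in a group exceeds its threshold, then the task with the largest threshold does, and the single-task bound for that task is already smaller than the bound claimed for the group. The findings are as follows.
\begin{itemize}
\item The inequality is \emph{false} in its stated generality, even for two independent tasks with one hypothesis each (Theorem \ref{thm:counter}). This part of the theorem therefore has no proof at its full stated strength.
\item It holds as stated if $\|\bxi\|_2\leq 3M\min_i\xi_i$, and in particular for equal thresholds. The constant $3$ is optimal up to a factor of three. For all other thresholds, it holds once some of the weights of single tasks are raised to $1/3$. Neither result needs a condition on the sample size (Corollary \ref{cor:main}).
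\item The consistency statement holds for all thresholds, and its relatedness hypothesis can be deleted (Theorem \ref{thm:consistency}).
\end{itemize}
These proofs use no result of \cite{ZTHL}. They need only the inequalities of Jensen and Markov, the union bound, and $\cosh x\leq e^{x^2/2}$.

\subsection{Organization of the Paper}

Sections \ref{sec:setup}--\ref{sec:entropy} recall the setting, the relatedness measures and the entropy numbers of \cite{ZTHL}. Section \ref{sec:main} states the bounds, Section \ref{sec:counter} states the counterexample, and Section \ref{sec:conclusion} concludes. The Appendix contains the single-task inequality (Part \ref{app:dev}) and all proofs (Part \ref{app:proofs}).

\section{Problem Setup}\label{sec:setup}

We work in the setting of \cite{ZTHL}, with lighter notation.

\subsection{Regularized Multi-task Learning}

The tasks are indexed by $\Lambda=\{1,\cdots,M\}$. Task $i$ supplies $N$ i.i.d.\ observations $z^{[i]}_1,\cdots,z^{[i]}_N$ from a distribution $P^{[i]}$, and the samples of different tasks may depend on each other in any way. The expected and empirical risks of a loss function $f$ on this task are
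\[
\E^{[i]}f:=\int f\,dP^{[i]},\qquad \E^{[i]}_Nf:=\frac1N\sum_{n=1}^Nf(z_n^{[i]}).
\]
RMTL selects predictors subject to a constraint $\mathrm{R}(g^{[1]},\cdots,g^{[M]})\leq c$. Their loss vectors ${\bf f}=(f^{[1]},\cdots,f^{[M]})$ form a class $\F$, written $\F_c^{\mathrm R}$ in \cite{ZTHL}. Here $\F$ may be any nonempty class whose components take values in $[a,b]$. Its $i$-th projection is $\mathcal{F}_i:=\{f^{[i]}:{\bf f}\in\F\}$. As usual, all suprema are assumed to be measurable.

\subsection{Task-joint Probability}

Fix thresholds $\xi_1,\cdots,\xi_M>0$. A \emph{group} is a nonempty set $S\subseteq\Lambda$, and sums over $S$ run over all groups. We write $\|\bxi_S\|^2:=\sum_{i\in S}\xi_i^2$ and $\|\bxi\|:=\|\bxi_\Lambda\|$. The \emph{empirical discrepancy} of task $i$, and its \emph{observed discrepancy} at ${\bf f}\in\F$, are
\[
t_i:=\sup_{f\in\mathcal{F}_i}\big|\E^{[i]}f-\E_N^{[i]}f\big|,\qquad
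s_i:=\big|\E^{[i]}f^{[i]}-f^{[i]}(z_1^{[i]})\big|.
\]
We say that task $i$ \emph{fails} if $t_i>\xi_i$, and we put $p_i:=\Pr\{t_i>\xi_i\}$. The quantity to be bounded is the task-joint probability
\[
\Pi_N:=\Pr\{t_i>\xi_i\text{ for some }i\in\Lambda\},
\]
which is $\Pr\{\sup_{{\bf f}\in\F}|{\bf E}{\bf f}-{\bf E}_N{\bf f}|\not\leq\bxi\}$ in the component-wise notation of \cite{ZTHL}.

\section{Measures of Task-group Relatedness}\label{sec:measure}

Two measures from \cite{ZTHL} compare a group with its complement.

\begin{definition}
For a group $S$, let
\[
\A_S:=\{t_i>\xi_i\text{ for all }i\in S\},\qquad \B_S:=\{t_j\leq\xi_j\text{ for all }j\notin S\}.
\]
The empirical discrepancy-dependence measure (EDDM) is
\[
\varphi_S:=\Pr\{\A_S\mid\B_S\}-\Pr\{\A_S\}.
\]
The observed discrepancy-dependence measure (ODDM) $\phi_S$ is the supremum over ${\bf f}\in\F$ of the same difference with every $t_i$ replaced by $s_i$.
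\end{definition}

The event $\B_\Lambda$ is certain, so $\varphi_\Lambda=0$. If $\Pr\{\B_S\}=0$, the conditional probability may be given any value in $[0,1]$. In all cases,
\begin{equation}\label{eq:eddm}
\varphi_S+\Pr\{\A_S\}\geq0,\qquad
\Pr\{\A_S\cap\B_S\}=\Pr\{\B_S\}\big(\varphi_S+\Pr\{\A_S\}\big).
\end{equation}

\section{Product-based Uniform Entropy Numbers}\label{sec:entropy}

A sample $z_1,\cdots,z_{2N}$ defines the $\ell_1$ distance $\frac1{2N}\sum_{n=1}^{2N}|f(z_n)-h(z_n)|$ between functions $f$ and $h$. The complexity measure of \cite{ZTHL} is built from covers in this distance.

\begin{definition}\label{def:entropy}
Let $\cN_i$ be the maximum, over samples of size $2N$, of the least number of $\ell_1$ balls of radius $\xi_i/8$ that cover $\mathcal{F}_i$. Let $\Omega_i$ be a smallest cover for a maximizing sample. For a group $S$, let $\bN_S$ be the number of cells $\prod_{i\in S}C_i$, with $C_i\in\Omega_i$, that meet the projection of $\F$ onto the coordinates in $S$. Then $\ln\bN_S$ is the Cartesian product-based uniform entropy number (CPUEN) of that projection.
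\end{definition}

These numbers are finite because the range is bounded. We use just one property of them.

\begin{lemma}\label{lem:entropy}
If $i\in S$, then $\cN_i\leq\bN_S$.
\end{lemma}

\begin{remark}
In \cite{ZTHL}, CPUEN is defined for a product class and then applied to the regularized class, which need not be a product. Definition \ref{def:entropy} takes the factors to be the projections of the class being measured. Lemma \ref{lem:entropy}, and hence each of our upper bounds, also holds for any other number $\bN_S$ such that $\bN_S$ cells suffice to cover the projection on every choice of samples. This is how CPUEN is used in the proofs of \cite{ZTHL}.
\end{remark}

\section{Generalization Bounds for Regularized Multi-task Learning}\label{sec:main}

This section treats two extreme events and then the task-joint probability. The exponential term that \cite{ZTHL} attaches to a group $S$ is
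\[
\beta_S:=2^{|S|+2}\,\bN_S\exp\left\{-\frac{N\|\bxi_S\|^2}{32M^2(b-a)^2}\right\}.
\]

\subsection{Two Special Cases}

In the first case, all tasks of a group fail. One task is enough to control this event.

\begin{theorem}\label{thm:group}
Let $N\geq1$ and let $S$ be a group. If $i\in S$ satisfies $\|\bxi_S\|\leq3M\xi_i$, then
\begin{equation}\label{eq:group}
\Pr\{\A_S\}\leq p_i\leq2^{-|S|-1}\beta_S.
\end{equation}
Every group contains such a task, so $\Pr\{\A_S\}\leq\beta_S$ always holds.
\end{theorem}

Taking $S=\Lambda$ gives Theorems 5.1 and 6.1 of \cite{ZTHL} without their sample-size conditions.

In the second case, no task fails. Theorem 5.2 of \cite{ZTHL} asserts that
\begin{equation}\label{eq:small}
1-\Pi_N\leq2^M\sup_{{\bf f}\in\F}\Pr\{s_i\leq2\xi_i\text{ for all }i\}.
\end{equation}
The following example refutes this assertion.

\begin{example}\label{ex:three}
Let $0<\delta<1/2$ and let every $\xi_i<1/2$. Take $M$ independent tasks. In each, the input equals $0,1,2$ with probabilities $\frac{1-\delta}2,\delta,\frac{1-\delta}2$, the label equals the input, the only predictor is $g=0$, and the loss is the absolute error. Thus $[a,b]=[0,2]$, each expected risk is $1$, and every $\bN_S$ is $1$. Each $s_i$ equals $0$ with probability $\delta$ and equals $1$ otherwise.
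\end{example}

For these tasks the right side of \eqref{eq:small} is $(2\delta)^M<1$, while the left side tends to $1$ by the law of large numbers. The derivation of \eqref{eq:small} overlooks cancellation: an average can be close to its mean although almost none of its terms is.

\subsection{Main Results}\label{sec:results}

We first recall the statement of \cite[Theorem 5.3]{ZTHL}. Its weights, which come from \eqref{eq:small}, are\footnote{The function ${\bf f}$ that defines $s_j$ is left unspecified in \cite{ZTHL}. Our results hold for any choice of it, and also with a supremum over ${\bf f}$ in front of the probability.}
\[
v_S:=2^{|S|}\Pr\{s_j\leq2\xi_j\text{ for all }j\notin S\};\qquad\text{in particular, }v_\Lambda=2^M.
\]
Its sample-size condition is
\begin{equation}\label{eq:size}
N\geq\max_S\frac{8\Gamma(S)}{1-2\Upsilon(S)},\qquad
\Gamma(S):=\sum_{\varnothing\neq T\subseteq S}\frac{|T|(b-a)^2}{\|\bxi_T\|^2},\qquad
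\Upsilon(S):=\sum_{\varnothing\neq T\subseteq S}\phi_T.
\end{equation}
The theorem makes two claims. The first is that \eqref{eq:size} implies
\begin{equation}\label{eq:original}
\Pi_N\leq\sum_Sv_S\,(\varphi_S+\beta_S).
\end{equation}
The second is that $\Pi_N\to0$ as $N\to\infty$ if $\varphi_S\to0$ and $\ln\bN_S\to0$ for every group $S$.

Our main theorem identifies weights for which a bound of the form \eqref{eq:original} is valid.

\begin{theorem}\label{thm:main}
Let $N\geq1$ and $\bxi>{\bf 0}$. Suppose that weights $w_S\geq0$ satisfy one of the following:
\begin{itemize}
\item[(i)] every task $i$ belongs to a group $S$ with $w_S\geq1/3$ and $\|\bxi_S\|\leq3M\xi_i$;
\item[(ii)] $w_S\geq\Pr\{\B_S\}$ for every group $S$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\Pi_N\leq\sum_Sw_S\,(\varphi_S+\beta_S).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $N\geq1$ be arbitrary. Inequality \eqref{eq:original} holds as stated in each of these cases:
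\begin{itemize}
\item[(a)] $\|\bxi\|\leq3M\min_i\xi_i$, which is true whenever $\max_i\xi_i\leq3\sqrt M\min_i\xi_i$;
\item[(b)] $\Pr\{s_j\leq2\xi_j\text{ for all }j\}\geq1/6$.
\end{itemize}
It holds for all tasks and all thresholds after either one of these corrections:
\begin{itemize}
\item[(c)] $v_{\{i\}}$ is replaced by $\max\{v_{\{i\}},1/3\}$ for each task $i$ with $3M\xi_i<\|\bxi\|$;
\item[(d)] $s_j$ is replaced by $t_j$ in the definition of the weights $v_S$.
\end{itemize}
\end{corollary}

Correction (c) changes at most $M-1$ of the $2^M-1$ weights. Both corrections leave the EDDMs, the entropy numbers and the exponents untouched. The second claim needs no correction and holds in a stronger form.

\begin{theorem}\label{thm:consistency}
For every $N\geq1$ and $\bxi>{\bf 0}$,
\begin{equation}\label{eq:consistency}
\max_S|\varphi_S|\leq\Pi_N\leq2\sum_{i=1}^M\cN_i\exp\left\{-\frac{9N\xi_i^2}{32(b-a)^2}\right\}.
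\end{equation}
Hence, if $N^{-1}\ln\bN_{\{i\}}\to0$ for each task $i$, then $\Pi_N$ and all EDDMs tend to zero exponentially fast.
\end{theorem}

\begin{remark}
The hypothesis $\ln\bN_S\to0$ of \cite{ZTHL} implies ours. The other hypothesis there, $\varphi_S\to0$, is thus a consequence of the entropy condition and places no further restriction on how the tasks are related.
\end{remark}

\section{A Counterexample with Unequal Thresholds}\label{sec:counter}

The failure of \eqref{eq:small} invalidates the original proof of \eqref{eq:original}. The next result shows that the inequality itself can fail once the thresholds are unequal enough.

\begin{theorem}\label{thm:counter}
Let $M\geq2$, let $0<\xi_i<1/2$ for all $i$, and suppose that $\|\bxi\|\geq9M\min_i\xi_i$. For every sufficiently large $N$, there is a $\delta>0$ such that the tasks of Example \ref{ex:three} satisfy \eqref{eq:size} and violate \eqref{eq:original}. All conditioning events in their ODDMs and EDDMs have positive probability.
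\end{theorem}

\begin{remark}
For a numerical instance, take $M=2$, $\bxi=(0.01,\,0.4)$, $N=10^6$ and $\delta=e^{-100}$. Condition \eqref{eq:size} asks only that $N\geq320600$. By \eqref{eq:upper} and \eqref{eq:lower} below, the right side of \eqref{eq:original} is at most $32e^{-100}+64e^{-312}<e^{-96}$, whereas $\Pi_N>e^{-67}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reduced the task-joint bound for RMTL to one single-task inequality. For the main theorem of \cite{ZTHL}, the outcome is the following:
\begin{itemize}
\item The consistency statement is true and requires no relatedness hypothesis.
\item The inequality is true for every $N$ when $\|\bxi\|/(M\min_i\xi_i)\leq3$, and it can be false when this ratio is at least $9$. We have not determined the best constant between these values.
\item With corrected weights, the inequality is true for all thresholds and all sample sizes.
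\end{itemize}
The proofs allow any dependence between the tasks. A bound that demonstrates a gain from such dependence would have to improve on \eqref{eq:consistency}, which treats each task separately.

\newpage
\appendix

\section{A Deviation Inequality for a Single Task}\label{app:dev}

We symmetrize an exponential moment rather than a tail probability. This removes the Chebyshev step of the textbook argument, and with it any lower bound on $N$.

\begin{lemma}\label{lem:dev}
For every task $i$ and every $N\geq1$,
\[
p_i\leq2\,\cN_i\exp\left\{-\frac{9N\xi_i^2}{32(b-a)^2}\right\}.
\]
\end{lemma}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:dev}}

Write $z_n$ for $z_n^{[i]}$. Take an independent copy $z_1',\cdots,z_N'$ of the sample and independent uniform signs $\epsilon_1,\cdots,\epsilon_N$, and put
\[
X_f:=\frac1N\sum_{n=1}^N\epsilon_n\big(f(z_n')-f(z_n)\big).
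\]
Let $\theta>0$. Since $\E^{[i]}f$ is the mean of $\frac1N\sum_nf(z_n')$, Jensen's inequality gives
\[
\mathbb{E}\,e^{\theta t_i}
\leq\mathbb{E}\sup_{f\in\mathcal{F}_i}\exp\left\{\frac\theta N\Big|\sum_{n=1}^N\big(f(z_n')-f(z_n)\big)\Big|\right\}
=\mathbb{E}\sup_{f\in\mathcal{F}_i}e^{\theta|X_f|}.
\]
The equality holds because exchanging $z_n$ with $z_n'$ preserves the joint law.

Fix the $2N$ points, and let $H$ be the set of centers of a cover of $\mathcal{F}_i$ on them, of radius $\xi_i/8$, with $|H|\leq\cN_i$. By truncation, we may assume that the centers take values in $[a,b]$. If $f$ lies in the ball around $h$, then $|X_f-X_h|\leq2\cdot\xi_i/8$. Averaging over the signs, and using $e^{|x|}\leq e^x+e^{-x}$ and then $\cosh x\leq e^{x^2/2}$, we get
\begin{align*}
\mathbb{E}_\epsilon\sup_{f\in\mathcal{F}_i}e^{\theta|X_f|}
&\leq2e^{\theta\xi_i/4}\sum_{h\in H}\prod_{n=1}^N\cosh\frac{\theta\big(h(z_n')-h(z_n)\big)}N\\
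&\leq2\,\cN_i\exp\left\{\frac{\theta\xi_i}4+\frac{\theta^2(b-a)^2}{2N}\right\}.
\end{align*}
The last bound does not depend on the points, so Markov's inequality yields
\[
p_i\leq2\,\cN_i\exp\left\{-\frac{3\theta\xi_i}4+\frac{\theta^2(b-a)^2}{2N}\right\}.
\]
Take $\theta=3N\xi_i/(4(b-a)^2)$. \done

\subsection{Proof of Lemma \ref{lem:entropy}}

By minimality, each of the $\cN_i$ balls $C\in\Omega_i$ contains the $i$-th component of some ${\bf f}\in\F$. Every other component of ${\bf f}$ lies in a ball of its own cover. Hence $C$ is the $i$-th factor of a cell counted by $\bN_S$, and different balls give different cells. \done

\subsection{Proof of Theorem \ref{thm:group}}

On $\A_S$ task $i$ fails, which gives the first inequality of \eqref{eq:group}. The second follows from Lemma \ref{lem:dev}, because $\cN_i\leq\bN_S$ and $9\xi_i^2\geq\|\bxi_S\|^2/M^2$. Finally, a task $i$ with the largest threshold in $S$ satisfies $\|\bxi_S\|\leq\sqrt{|S|}\,\xi_i\leq3M\xi_i$. \done

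\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

By Theorem \ref{thm:group} and \eqref{eq:eddm}, every group satisfies
\begin{equation}\label{eq:nonneg}
\varphi_S+\beta_S\geq\varphi_S+\Pr\{\A_S\}\geq0.
\end{equation}

Under (i), assign to each task $i$ a group $S=S(i)$ as in the hypothesis. By \eqref{eq:eddm} and \eqref{eq:group}, we have $\varphi_S\geq-p_i$ and $\beta_S\geq2^{|S|+1}p_i$. Since $2^{m+1}-1\geq3m$ for all integers $m\geq1$,
\[
w_S(\varphi_S+\beta_S)\geq\tfrac13\big(2^{|S|+1}-1\big)p_i\geq|S|\,p_i.
\]
A group $S$ is assigned to at most $|S|$ tasks, and all terms of \eqref{eq:main} are nonnegative by \eqref{eq:nonneg}. Therefore
\[
\Pi_N\leq\sum_{i=1}^Mp_i\leq\sum_{i=1}^M\frac{w_{S(i)}\big(\varphi_{S(i)}+\beta_{S(i)}\big)}{|S(i)|}\leq\sum_Sw_S(\varphi_S+\beta_S).
\]

Under (ii), we split according to the set of failing tasks, as in \cite{ZTHL}. That set equals $S$ exactly on $\A_S\cap\B_S$, so \eqref{eq:eddm} and \eqref{eq:nonneg} give
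\[
\Pi_N=\sum_S\Pr\{\B_S\}\big(\varphi_S+\Pr\{\A_S\}\big)\leq\sum_Sw_S(\varphi_S+\beta_S).
\]

For the corollary, apply (i) with $S(i)=\Lambda$ in case (a), and with $S(i)=\{i\}$ in case (b), where $v_{\{i\}}\geq2/6$. In case (c), take $S(i)=\{i\}$ if $3M\xi_i<\|\bxi\|$ and $S(i)=\Lambda$ otherwise. In case (d), the weights satisfy (ii). \done

\subsection{Proof of Theorem \ref{thm:consistency}}

The second inequality of \eqref{eq:consistency} is the union bound combined with Lemma \ref{lem:dev}. For the first, note that
\[
\varphi_S=\Pr\{\A_S\mid\B_S\}\Pr\{\B_S^c\}-\Pr\{\A_S\cap\B_S^c\}.
\]
Both terms lie between $0$ and $\Pr\{\B_S^c\}$, and $\Pr\{\B_S^c\}\leq\Pi_N$. The limit statement follows because $\cN_i\leq\bN_{\{i\}}$. \done

\subsection{Proof of Theorem \ref{thm:counter}}

Every conditioning event contains the event that all $MN$ losses equal $1$, so it has positive probability. By independence, all ODDMs and EDDMs vanish. Condition \eqref{eq:size} thus reads $N\geq8\Gamma(\Lambda)$, which does not involve $\delta$ and holds for large $N$.

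Let $x:=\min_i\xi_i$. For fixed $N$, the right side of \eqref{eq:original} is
\begin{equation}\label{eq:upper}
\sum_S4^{|S|+1}\delta^{M-|S|}\exp\left\{-\frac{N\|\bxi_S\|^2}{128M^2}\right\}.
\end{equation}
As $\delta\to0$, only the term $S=\Lambda$ remains, and it is at most $4^{M+1}e^{-81Nx^2/128}$.

For the left side, put $k:=\lfloor N(1+x)/2\rfloor+1$ and $u:=2k/N-1$. Then $x<u\leq x+2/N$, and $u\leq1/2$ for large $N$. A task with threshold $x$ fails if $k$ of its losses equal $2$ and the others equal $0$. Hence $\Pi_N\geq(1-\delta)^N2^{-N}\binom Nk$.

We estimate the binomial coefficient in the standard way \cite[Chapter 11]{CT}. The binomial law with parameters $N$ and $k/N$ has its mode at $k$, so its mass there is at least $1/(N+1)$. That mass equals $2^{-N}\binom Nke^{NI(u)}$, where
\begin{align*}
I(u)&:=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)\\
&\phantom{:}=\sum_{j\geq1}\frac{u^{2j}}{2j(2j-1)}
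\leq\frac{u^2}2+\frac{u^4}{12(1-u^2)}\leq\frac{19}{36}u^2.
\end{align*}
Consequently,
\begin{equation}\label{eq:lower}
\Pi_N\geq\frac{(1-\delta)^N}{N+1}\exp\left\{-\frac{19}{36}N\Big(x+\frac2N\Big)^2\right\}.
\end{equation}
Since $19/36<81/128$, the right side of \eqref{eq:lower} strictly exceeds \eqref{eq:upper} at $\delta=0$ for all large $N$. For each such $N$, both expressions are continuous in $\delta$, so the strict inequality persists for small $\delta>0$. \done

\end{document}
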